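# Frequent Graphlets: Stars and Cliques vs the Rest

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that sample graphlets are accurate on those that occur a constant fraction of the time. We ask which graphlets can do so. We answer the question, for large $k$, in all graphs with a superlinear number of $k$-graphlets, however sparse. Stars and cliques can have frequency 1, and every other graphlet has frequency at most $1/e+o_k(1)$. The constant is tight. It is attained by the star with one subdivided edge, which Bressan et al. found experimentally to be the only rival of the star. We also show that a graphlet can have frequency bounded away from zero if and only if all but $O(1)$ of its nodes are twins. These results extend from dense graphs the $1/e$ theorem for inducibility and Ueltzen's characterization of highly inducible graphs.

## 1. INTRODUCTION

The frequencies of small connected induced subgraphs, or *graphlets*, are a standard summary of a network. Bressan, Chierichetti, Kumar, Leucci, and Panconesi [3] compare two methods for estimating them, and concentrate on the graphlets whose frequency exceeds a fixed threshold.

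Very few shapes come out on top in their paper. Their lower bound for random walks uses a graph in which one graphlet has frequency above 99%, and that graphlet is a clique. In their experiments, the winner is always either the star or the star with one subdivided edge, denoted $K^+_{k-2}$. Is this a fact about the chosen inputs, or about graphlets? Could a suitable graph make any prescribed graphlet dominant?

Some assumption is needed, since $H$ is the only graphlet of its size in a disjoint union of copies of $H$. We assume that the number of $k$-graphlets is superlinear in the number of nodes. This is the case in which sampling is useful, as otherwise the complete list of graphlets has linear length. It is equivalent to the $(k-1)$-st moment of the degrees being unbounded, so it holds for power-law degrees once $k$ is large enough.

**Our contributions.** We show that, under this assumption, there is a gap between 1 and $1/e$. The star and the clique can reach frequency 1, no other graphlet can exceed $1/e+o_k(1)$, and $K^+_{k-2}$ reaches $1/e-O(1/k)$.

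We also determine which graphlets can be frequent at all. A graphlet that can reach frequency $\gamma$ consists of one class of twins and a number of other nodes bounded in terms of $\gamma$. Thus, out of $2^{\Theta(k^2)}$ graphlets, only a number independent of $k$ can ever pass a fixed threshold.

The strongest earlier results of this kind concern inducibility [9, 11, 12, 16], where copies of $H$ are compared with all $k$-subsets of nodes. They are vacuous on sparse graphs, and they exploit the near-independence of the nodes of a random subset. The nodes of a random graphlet are strongly dependent. Our main tool is a way to expose part of a random graphlet so that the remainder is an exactly uniform subset of a known set.

## 2. PRELIMINARIES

Let $G$ be a simple graph on $n$ nodes, not necessarily connected, and let $k\ge3$. We identify a set of nodes with the subgraph it induces. For a set $Y$, let $N[Y]$ consist of $Y$ and its neighbors, and let $N(Y)=N[Y]\setminus Y$.

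**Graphlets.** A *$k$-graphlet* of $G$ is a connected set of $k$ nodes. Let $g_k$ be their number, and write $g=g_k$. Throughout, $H$ is a connected graph on $k$ nodes, and $\mu_H$ is the fraction of $k$-graphlets isomorphic to $H$. A sequence of graphs is *rich* if $g/n\to\infty$. The *peak frequency* of $H$ is
$$\mu^*(H)=\sup_{\text{rich sequences}}\ \limsup\ \mu_H .$$
The notation $o(\cdot)$ refers to a rich sequence with $k$ fixed, while $o_k(1)$ refers to $k\to\infty$.

**LEMMA 1.** *Let $\sigma=\sum_v\deg(v)^{k-1}$. A sequence is rich if and only if $\sigma/n\to\infty$. In that case $g=\Theta(\sigma)$, with constants depending only on $k$, and $g_j=o(g)$ for all $j<k$.*

PROOF. Growing each graphlet from a node of largest degree in $G$, as in [2], gives $g_j\le (j-1)!\sum_v\deg(v)^{j-1}$. Also $g\ge\frac1k\sum_v\binom{\deg(v)}{k-1}$. This proves the first two claims. For $j<k$ and any $R\ge1$ we have $\sum_v\deg(v)^{j-1}\le nR^k+\sigma/R$, which proves the last. □

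**Twins.** Two nodes are *twins* if no third node is adjacent to exactly one of them. This is an equivalence relation, and each class is a clique or an independent set. Given a twin class $T$ of $H$ with $|T|\ge2$, we write $D=k-|T|$. We let $H^\circ$ be the connected graph obtained by deleting all but two nodes of $T$. In each copy of $H$ we fix an image of $T$, also called $T$.

**Claws.** A *claw* is a subgraph $K_{1,3}$, not necessarily induced. Let $\kappa(F)$ count the nodes of $F$ that lie in a claw, that is, the nodes of degree at least 3 and their neighbors. The next lemma is a variant of the bounds on spanning trees with many leaves [10].

**LEMMA 2.** *(i) Every graph $F$ has at least $\kappa(F)/12$ nodes that are neither isolated nor cut nodes. (ii) If $F$ is connected, then it has at most $\max(2,\kappa(F))$ nodes of degree at most 1, and every connected set has at most that many neighbors.*

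PROOF. (i) We may assume that $F$ is connected and $\kappa(F)>0$. Take a maximal family of disjoint claws. Every node counted by $\kappa(F)$ is within distance 2 of the family. Hence the claws can be grown into disjoint trees of depth at most 3 that cover all such nodes. The $i$-th tree has $\ell_i\ge3$ leaves and at most $4\ell_i$ nodes. Extend this forest to a spanning tree. A tree has $2+\sum_v\max(\deg(v)-2,0)$ leaves, so the spanning tree has at least $\sum_i(\ell_i-2)\ge\kappa(F)/12$. None of them is a cut node.

(ii) In both cases the nodes in question are leaves of a subtree of $F$. If it has at least three leaves, walk from each leaf to the first branching node. The nodes visited just before are distinct and lie in claws. □

**Known results.** We use the following two theorems.

- **(RV)** [15], see also [13, Theorem 1.3]. Suppose a multilinear quadratic polynomial in independent uniform signs has $r$ nonzero quadratic terms on pairwise disjoint variables. Then it takes any given value with probability $O(r^{-1/16})$.
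- **(IND)** [9, 11, 12], see also [16, Theorem 1.1]. Let $\mathrm{ind}(F)$ be the limit, as $N\to\infty$, of the largest fraction of $t$-subsets of an $N$-node graph that induce the $t$-node graph $F$. If $F$ is neither complete nor edgeless, then $\mathrm{ind}(F)\le1/e+o_t(1)$.

## 3. THE MOST FREQUENT GRAPHLETS

Stars and cliques have peak frequency 1, as witnessed by large stars and cliques. Our main results concern all the other graphlets.

**THEOREM 3.** *If $H$ is neither a star nor a clique, then $\mu^*(H)\le 1/e+o_k(1)$, uniformly in $H$.*

**THEOREM 4.** *For every $\gamma>0$ there is $D_\gamma$ such that every $H$ with $\mu^*(H)\ge\gamma$ has a twin class of at least $k-D_\gamma$ nodes.*

We prove both in Sections 4 and 5. First we check that they are tight.

**THEOREM 5.** *(i) $\mu^*(K^+_{k-2})\ge 1/e-O(1/k)$. (ii) If $H$ has a twin class of $k-D$ nodes, then $\mu^*(H)\ge e^{-D}$.*

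PROOF. (i) Join $d$ hubs completely to $k^2d$ middle nodes, and give each middle node $d$ private leaves. As $d\to\infty$ there are $\Theta(d^2)$ nodes and $\Theta(d^k)$ graphlets, so the sequence is rich. The number of graphlets with $r\ge1$ hubs, $j$ leaves, and $m=k-r-j\ge1$ middle nodes is asymptotic to
$$d^k\,\frac{k^{2m}m^j}{r!\,m!\,j!}.$$
In units of $d^kk^{2k-2}/(k-1)!$, this is at most $k^{1-r}/(r!\,j!)$, and these bounds sum to at most $e^{1+1/k}$. The graphlets without hubs contribute $k^{4-2k}$ units. Those with $r=j=1$ are copies of $K^+_{k-2}$ and contribute $(k-1)(k-2)/k^2$ units.

(ii) Replace each node outside the class by $d$ twins, and enlarge the class to $(k-D)d$ twins. In the limit, the fraction of all $k$-subsets that induce $H$ is at least
$$\frac{k!\,(k-D)^{k-D}}{(k-D)!\,k^k}=\prod_{i=k-D+1}^{k}\Big(1-\frac1i\Big)^{i-1}\ge e^{-D}.\qquad\square$$

The error term in Theorem 3 cannot be dropped: $K_{2,3}$ has limiting frequency $2/3$ in $K_{d,d}$. Still, a gap persists for every $k$.

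**COROLLARY 6.** *There is an absolute constant $c<1$ such that $\mu^*(H)\le c$ for every $H$ that is neither a star nor a clique.*

PROOF. By Theorem 3 it suffices to show $\mu^*(H)<1$ for each such $H$. By Ramsey's theorem and averaging, in any large neighborhood a fraction of the $(k-1)$-subsets depending only on $k$ are cliques or independent sets. So stars and cliques account for $\Omega(\sigma)=\Omega(g)$ graphlets. □

## 4. BOUNDS VIA SWITCHING

We start with graphlets that consist mostly of long paths. We show that some part of such a graphlet can be rebuilt in few ways, but replaced in many.

**LEMMA 7.** *(a) There is $\eta>0$ such that $\kappa(H)\le\eta k$ implies $\mu^*(H)\le2^{-\Omega(k)}$ for large $k$.*

*(b) For every $\beta>0$ there is $\eta>0$ such that, if $H$ has a twin class $T$ with $|T|\ge\beta k$ and $\kappa(H^\circ)\le\eta D$, then $\mu^*(H)\le 2^{-\Omega(D)}$ for large $D$. The constants depend only on $\beta$.*

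### 4.1 Two counting lemmas

In a graph $\Gamma$, say that $Y'$ *extends* $Y$ if $Y\subseteq Y'$ and every component of $Y'$ meets $Y$. Fix an integer $s\ge1$. Call $X$ a *narrow $(j,b)$-extension* of $Y$ if there is a chain of extensions $Y\subset Y'\subset X$, each adding $j$ nodes, such that
$$|N[X]|\le b,\qquad |N[Y']\setminus N[Y]|\le b/s,\qquad |Y'\cap N(Y)|\le j/2 .$$
Part (i) below is standard (cf. [8]).

**LEMMA 8.** *(i) A set $Y$ has at most $b^j/j!$ extensions $Y'$ by $j$ nodes with $|N[Y']|\le b$.*

*(ii) A set $Y$ has at most $(2e^2/\sqrt s)^j(b/j)^{2j}$ narrow $(j,b)$-extensions.*

*(iii) Suppose $X$ extends $Y_0$ by at least $2^sj_0$ nodes, and every extension of $Y_0$ inside $X$ has at most $j_0/2$ neighbors in $X$. Then there are $j\in\{j_0,2j_0,4j_0,\dots,2^{s-1}j_0\}$ and an extension $Y$ of $Y_0$ such that $X$ is a narrow $(j,b)$-extension of $Y$ for all $b\ge|N[X]|$.*

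PROOF. List $N(Y)$ in a fixed order and scan the list. On meeting a node of $Y'$, append its neighbors that are neither listed nor in $Y$. The final list is $N[Y']\setminus Y$, and the positions of the nodes of $Y'$ determine $Y'$. This proves (i).

In (ii), at most $j/2$ of these positions are in the initial list, and the others are among the next $b/s$. So the number of choices for $Y'$ is at most
$$\sum_{a\le j/2}\frac{b^a(b/s)^{j-a}}{a!\,(j-a)!}\le s^{-j/2}\,\frac{(2b)^j}{j!}.$$
Multiply by the bound in (i), and use $j!\ge(j/e)^j$.

For (iii), build $X$ from $Y_0$ one neighbor at a time, and let $X_i$ omit the last $i$ nodes. The $s$ sets $N[X_j]\setminus N[X_{2j}]$ are disjoint, so one has size at most $|N[X]|/s$. Take $Y=X_{2j}$ and $Y'=X_j$. □

**LEMMA 9.** *Let $Z$ be a graph on $z>2j$ nodes, and let $w\ge2$. There are at most $2^{10j+7w}\binom{z}{\le2w}$ sets $J$ of $j$ nodes such that $Z-J$ is connected and $\kappa(Z-J)\le w$.*

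PROOF. Fix one such set $J_0$. Let $Y_0=Z-J_0$, and let $P_0$ be the set of nodes in claws of $Y_0$. We encode any other such set $J$. Put $Y=Z-J$, and record:

- the set $P$ of nodes that, in $Y$, lie in a claw or have degree at most 1 (by Lemma 2, $|P|\le2w$);
- the set $J\cap J_0$, and the set $Q$ of nodes of $J_0\setminus J$ with degree at most 2 in $Y$ (at most $3^j$ choices together);
- the set $J\cap P_0$ (at most $2^w$ choices).

It remains to encode $R=J\setminus(J_0\cup P_0)$. Let $\Lambda=Y_0\cap(P_0\cup P\cup N_Z(Q))$. The set $Q$ has at most $2j$ neighbors in $Y$ and at most $j$ in $J$, so $|\Lambda|\le3w+3j$.

We claim that every component of $R$ has a neighbor in $\Lambda$. Since $Y_0$ is connected and has more than $j$ nodes, the component has a neighbor $u\in Y_0\setminus R$. Suppose $u\notin P_0\cup P$. Then $u$ lies in $Y$ and has degree 2 there. In $Y_0$ it has degree at most 2, and one of its neighbors belongs to $J$. So $u$ has a neighbor in $J_0\setminus J$. This neighbor is in $Q$, because $u$ lies in no claw of $Y$. The claim follows.

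Every node of $Y_0$ has at most two neighbors in $Y_0\setminus P_0$. List the neighbors in $Y_0\setminus P_0$ of the nodes of $\Lambda$. Scan the list, and on meeting a node of $R$ append its unlisted neighbors in $Y_0\setminus P_0$. This finds all of $R$ in a list of length at most $2|\Lambda|+2j$. Hence there are at most $2^{8j+6w}$ choices for $R$. □

### 4.2 Proof of Lemma 7

In part (a), set $D=k$ and $\beta=1$. Choose $s$ large in terms of $\beta$, and put $j_0=\lfloor D/2^{s+2}\rfloor$ and $w=\lceil3\eta D\rceil$. Choose $\eta$ so small that, for large $D$,
$$w\le j_0/2\qquad\text{and}\qquad 2^{7w}\binom{2D}{\le2w}\le2^{j_0}.$$
For $z\le2D$ and $j\ge j_0$, the bound of Lemma 9 is then at most $2^{11j}$.

**Part (a).** By Lemma 8(i), only $O(n)=o(g)$ graphlets $X$ have $|N[X]|<8k$. Let $X$ be any other copy of $H$. A spanning tree of $X$ is a union of two subtrees with at most $2k/3+1$ nodes each. One of them, $Y_0$, satisfies $|N[Y_0]|\ge|N[X]|/2$. By Lemmas 2(ii) and 8(iii), $X$ is a narrow $(j,b_Y)$-extension of a connected set $Y\supseteq Y_0$, where $b_Y=2|N[Y]|$ and $j_0\le j\le k/8$.

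Fix $j$. Each $Y$ arising in this way has $\kappa(Y)\le w$ and at least $b_Y/4$ neighbors. Adding any $2j$ of them yields a graphlet, so $Y$ yields at least $(b_Y/8j)^{2j}$ graphlets. By Lemma 9, each graphlet is obtained at most $2^{22j}$ times. Therefore
$$\sum_Y(b_Y/j)^{2j}\le2^{28j}g .$$
By Lemma 8(ii) and the choice of $s$, at most $2^{-j}g$ copies correspond to $j$. Summing over $j$ gives $\mu^*(H)\le2^{1-j_0}$.

**Part (b).** A *pointed set* is a set with two distinguished nodes $\rho,v$ such that either $v=\rho$, or $v$ is adjacent to $\rho$ and $\rho$ has at most $2D$ neighbors in the set. There are at most $\hat g=3kDg$ pointed graphlets.

For each copy $X$ of $H$ and each $\rho\in T$, take $v=\rho$ if $T$ is a clique, and otherwise take a neighbor $v$ of $\rho$ in $X$. In either case $T\subseteq N[v]$. This gives at least $\beta k\mu_Hg$ pointed copies. Write $d=\deg_G(v)$. A pointed copy is a $(k-1)$-graphlet plus a neighbor of $v$, so only $O(g_{k-1})=o(g)$ of them have $d<2k^2$. We discard these.

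Define
$$\Gamma=G-N[v],\qquad I=X\setminus N[v],\qquad B=|N_\Gamma[I]|.$$
Let $Y_0$ be the set of nodes of $I$ adjacent to $X\cap N[v]$. Apply Lemma 2(ii) to a copy of $H^\circ$ in $X$ that contains $\rho$. It shows that $v$ has at most $\eta D$ neighbors in $X\setminus T$, that $|Y_0|\le\eta D$, and that every extension of $Y_0$ inside $I$ has at most $\eta D$ neighbors in $I$. In particular $|I\setminus Y_0|\ge D/2$. Moreover, contracting $X\cap N[v]$ to one node turns $X$ into a connected graph with $\kappa\le2\eta D+1\le w$. Put $r=2^{16}/\beta$.

*Copies with $B>rj_0d/k$.* Let $j=j_0$. Delete $j$ nodes of $T\setminus\{\rho\}$ to obtain a pointed set $Y$. There are at least $(\beta k/2j)^j$ ways to do so, and each $Y$ comes from at most $\binom dj$ pointed copies. Since $Y$ determines $d$ and $B$, the number of these copies is at most
$$\sum_Y\Big(\frac{2ed}{\beta k}\Big)^j\le\sum_Y\Big(\frac{2eB}{\beta rj}\Big)^j .$$
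Now add $j$ nodes of $N_\Gamma(I)$ to $Y$. As $B\ge2k$, this yields at least $(B/2j)^j$ pointed graphlets. Each is obtained at most $2^{11j}$ times, by Lemma 9 applied after contracting its intersection with $N[v]$. So $\sum_Y(B/2j)^j\le2^{11j}\hat g$, and there are at most $2^{-j_0}\hat g$ such copies.

*Copies with $B\le rj_0d/k$.* By Lemma 8(iii) in $\Gamma$, the set $I$ is a narrow $(j,rjd/k)$-extension of an extension $I'$ of $Y_0$, for some $j$ with $j_0\le j\le D/8$. Let $Y=I'\cup(X\cap N[v])$, which is connected. Fix $j$. By Lemma 8(ii), each pointed $Y$ accounts for at most $(2e^2r^2/\sqrt s)^j(d/k)^{2j}$ copies.

Adding $2j$ neighbors of $v$ to $Y$ yields at least $\binom{d-k}{2j}$ pointed graphlets, and each is obtained at most $\binom k{2j}$ times. So $\sum_Y(d/2k)^{2j}\le\hat g$. By the choice of $s$, at most $2^{-j}\hat g$ copies correspond to $j$.

Adding the two cases gives $\mu^*(H)\le9D\,2^{-j_0}/\beta$. □

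## 5. BOUNDS VIA PARTIAL EXPOSURE

### 5.1 Exposure procedures

From now on $X$ is a uniformly random $k$-graphlet. A *procedure* knows $G$ and has a random seed $\omega$ independent of $X$. It adaptively queries whether nodes belong to $X$. In particular, it can *draw* a uniform node of $X\cap W$, for a known set $W$, by querying $W$ in random order until the first hit.

When it halts, let $U$ be the set of unqueried nodes, and put
$$S=X\setminus U,\qquad L=X\cap U,\qquad t=|L| .$$
The pair $(\omega,S)$ determines the whole run. The run is *proper* if $t\ge1$, $S$ is connected, and $U\subseteq N(S)$.

**LEMMA 10.** *Conditioned on the pair $(\omega,S)$ of a proper run, $L$ is a uniform $t$-subset of $U$. For every fixed $N$, the probability of a proper run with $|U|\le N$ is $o(1)$.*

PROOF. For every $t$-subset $L'$ of $U$, the set $S\cup L'$ is a graphlet that produces the same run. This gives the first claim. For fixed $\omega$, the proper runs with $|U|\le N$ cover at most $2^N\sum_{j<k}g_j=o(g)$ graphlets. □

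To bound an event that implies properness, it therefore suffices to bound its probability for a uniform $t$-subset of an arbitrarily large $U$.

For example, color each node of $U$ red or blue, depending only on $(\omega,S)$. Up to an error that vanishes as $|U|\to\infty$, the probability that $L$ has exactly $j$ red nodes is at most
$$p(t,j)=\binom tj\Big(\frac jt\Big)^j\Big(1-\frac jt\Big)^{t-j}.\tag{1}$$
For $0<j<t$, Stirling's formula gives $p(t,j)\le\min(j,t-j)^{-1/2}$. For fixed $j\ge1$ and $t\to\infty$, we have $p(t,j)\to j^je^{-j}/j!\le1/e$.

### 5.2 Leaving many nodes unexposed

Mark each node of a graph $F$ independently with probability $\varepsilon$. Let $C$ be a component of the unmarked nodes. A marked node $u$ is *loose for $C$* if $N_F[u]\subseteq N_F[C]$. Such a node has neighbors in $C$ and in no other component.

**LEMMA 11.** *Let $F$ have $z$ nodes and $\kappa(F)\ge\eta z$, and put $c=\eta/30$. Suppose $\varepsilon$ is small and $\varepsilon z$ is large in terms of $\eta$. Then, with probability at least $c/2$, there are at least $c\varepsilon z$ loose nodes and at most $2\varepsilon z$ marked nodes.*

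PROOF. Let $\mathcal A_u$ be the event that $u$ has unmarked neighbors, and that they all lie in one component $C$ of the unmarked part of $F-u$. This event is independent of the mark of $u$. A given claw is entirely unmarked with probability $(1-\varepsilon)^4$. Applying Lemma 2(i) to the unmarked subgraph gives
$$(1-\varepsilon)\sum_u\Pr[\mathcal A_u]\ge(1-\varepsilon)^4\kappa(F)/12 .$$

Suppose $\mathcal A_u$ holds, but some marked neighbor $u'$ of $u$ has no neighbor in $C$. Unmark $u'$. Now $u'$ is the only neighbor of $u$ in its component, and all other unmarked neighbors of $u$ lie in a single component. In any marking, at most two nodes $u'$ fit this description. Hence the original situation has probability at most $2\varepsilon/(1-\varepsilon)$.

So the expected number of loose nodes is at least $\varepsilon(\kappa(F)/13-3\varepsilon z)\ge\eta\varepsilon z/14$. The number of marked nodes has variance at most $\varepsilon z$, so outcomes with more than $2\varepsilon z$ of them contribute at most 2 to this expectation. The desired probability $q$ thus satisfies $\eta\varepsilon z/14\le c\varepsilon z+2\varepsilon zq+2$, and the lemma follows. □

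We now mark the nodes of $G$, as part of $\omega$, and run the following procedure.

1. Query all unmarked nodes. Let $A$ be the unmarked part of $X$.
2. *Select* some components of $A$, by a rule given later. For a selected $C$, let $U_C$ be the set of unqueried nodes with a neighbor in $C$ and in no other component of $A$.
3. Query all nodes outside the sets $U_C$. Let $A'$ be the part of $X$ found so far.
4. For each selected $C$, query the nodes of $U_C$ that have a neighbor in $A'\setminus N[C]$.

A node that is loose in $X$ for a selected component ends up in $L$, unless it was revealed earlier by a draw. Given a spanning tree $\tau$ of $X$, call an edge of $\tau$ a *conflict* if it joins $U_C$ to $U_{C'}$ with $C\ne C'$.

**OBSERVATION 12.** *If $t\ge1$ and $\tau$ has no conflict, then the run is proper.*

PROOF. Clearly $U\subseteq N(S)$. Consider the path in $\tau$ between two nodes of $S$. Each maximal stretch of nodes of $L$ lies in a single $U_C$. The nodes just before and after the stretch lie in $U_C$ or in $A'$, so by Step 4 they lie in $N[C]$. The stretch can therefore be rerouted through $C\subseteq S$. □

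### 5.3 Finding a large twin class

Once $t$ is much larger than the square root of the number of exposed nodes that $U$ touches, only twins can make the isomorphism type predictable. The passage from random subsets to random signs follows [11]. We combine it with a dimension argument for the sum of squared degrees.

**LEMMA 13.** *For every $\zeta>0$ there is $\lambda_0$ with the following property. Let $S,U$ be disjoint sets, and suppose at most $m$ nodes of $S$ have a neighbor in $U$. Let $t\le m$, $t^2\ge\lambda_0m$, and $|U|\ge100m$. Let $L$ be a uniform $t$-subset of $U$. Then, for every $H$, the probability that $S\cup L\cong H$ and no $t/2$ nodes of $L$ are pairwise twins in $S\cup L$ is at most $\zeta$.*

PROOF. Below, "almost surely" means with probability tending to 1 as $\lambda_0\to\infty$. Note that $m\ge t\ge\lambda_0$. Choose a uniform $W\subseteq U$ of size $100m$, and then choose $L$ uniformly inside $W$. Fix $W$.

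Consider a function
$$f(L)=a_0+\sum_{u\in L}a_u+\sum_{\{u,v\}\subseteq L}a_{uv}.$$
Call four distinct nodes $(u,u',v,v')$ *active* for $f$ if $a_{uv}-a_{uv'}-a_{u'v}+a_{u'v'}\ne0$.

*Claim.* Let $W'\subseteq W$ have at least $96m$ nodes and contain $m$ disjoint active quadruples. Let $L'$ be a uniform $t'$-subset of $W'$, where $0.9t\le t'\le t$. Then $f(L')$ almost surely differs from any prescribed value.

To see this, call a quadruple *split* if $L'$ contains exactly one of $u,u'$ and exactly one of $v,v'$. This has probability $q=\Omega(t^2/m^2)$. Two disjoint quadruples are both split with probability at most $(1+O(1/m))q^2$. By Chebyshev's inequality, almost surely $\Omega(\lambda_0)$ quadruples are split. Condition on which ones are split, and on $L'$ outside them. The remaining choices are independent signs, and each split quadruple contributes a nonzero quadratic term. The claim follows from (RV).

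First let $f$ be the number of edges of $S\cup L$, so that $a_{uv}$ is the adjacency indicator. If $W$ contains $m$ disjoint active quadruples, we are done. Otherwise, delete a maximal disjoint family of them.

For any two remaining nodes $u,u'$, the difference $a_{uv}-a_{u'v}$ is the same for all other remaining nodes $v$. If it is nonzero, then one of $u,u'$ is adjacent to all these nodes and the other to none. Two disjoint pairs cannot both behave in this way. After deleting at most one more pair, we are left with a set $W'$ of at least $96m$ nodes that is a clique or an independent set.

Condition on $L\setminus W'$, and put $S'=S\cup(L\setminus W')$ and $L'=L\cap W'$. Almost surely $|L'|\ge0.9t$. For $u\in W'$, let $x_u$ be the indicator vector of its neighbors in $S'$. These vectors lie in a space of dimension at most $m+t\le2m$.

Now let $f$ be the sum of the squared degrees of $S'\cup L'$. Degrees within $L'$ are constant, so $f$ has the form above with $a_{uv}=2\langle x_u,x_v\rangle$. A quadruple is active exactly when
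$$\langle x_u-x_{u'},\,x_v-x_{v'}\rangle\ne0 .$$
Take a maximal family of disjoint pairs $\{u,u'\}\subseteq W'$ with $x_u\ne x_{u'}$. Among any $2m+1$ of their difference vectors, two are not orthogonal. So if the family has at least $4m$ pairs, we can greedily form $m$ disjoint active quadruples, and the claim applies.

Otherwise, all but $8m$ nodes of $W'$ share the same vector. Almost surely more than $t/2$ of these nodes belong to $L'$, and they are pairwise twins in $S\cup L$. □

**LEMMA 14.** *For all $\eta,\gamma>0$ there is $\beta>0$ such that the following holds for large $k$. If $\kappa(H)\ge\eta k$ and every twin class of $H$ has fewer than $\beta k$ nodes, then $\mu^*(H)\le\gamma$.*

PROOF. Let $c=\eta/30$, and take $\lambda_0$ from Lemma 13 with $\zeta=\gamma c^2/64$. For a large constant $\lambda$, set
$$\varepsilon=\lambda/\sqrt k,\qquad\nu=\varepsilon k,\qquad\delta=\lambda^{-3/2},\qquad\theta=\lambda^{-7/4},\qquad\beta=\theta/16 .$$
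In Step 2, toss a fair coin. On heads, select each component independently with probability $\delta$. On tails, draw a marked node of $X$, and if it has neighbors in exactly one component, select that component.

Let $m$ be the total size of the selected components plus the number $k-|A|$ of marked nodes of $X$. Then $m$ is determined by the run, $t\le m\le k$, and at most $m$ nodes of $S$ have a neighbor in $U$.

Condition on $X$ being a given copy of $H$, and fix a spanning tree $\tau$ of $X$. By Lemma 11, with probability at least $c/2$ there are at least $c\nu$ loose nodes and at most $2\nu$ marked nodes in $X$. Fix such a marking. Let $\ell(C)$ count the nodes that are loose for $C$. Call $C$ *heavy* if $\ell(C)\ge\theta\nu$, and *light* otherwise.

*Suppose the light components have at least $c\nu/2$ loose nodes.* On heads, the sum of $\ell(C)$ over the selected light components has mean at least $\delta c\nu/2$. Its variance is at most $\theta\nu$ times its mean. So $t\ge\delta c\nu/4$, except with probability at most $8\theta/(\delta c)$. By Markov's inequality, $m\le4\delta k+2\nu\le5\delta k$ with probability at least $3/4$. Thus, with probability at least $1/2$,
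$$t\ge\theta\nu/2\qquad\text{and}\qquad t^2/m\ge c^2\sqrt\lambda/80 .$$

*Suppose the heavy components have at least $c\nu/2$ loose nodes.* Components with $\ell(C)<c\varepsilon|C|/4$ have at most $c\nu/4$ loose nodes in total. So on tails, with probability at least $c/8$, we select a heavy $C$ with $|C|\le4\ell(C)/(c\varepsilon)$. Then $t\ge\ell(C)-1$, and $m\le5\ell(C)/(c\varepsilon)$ for large $k$. Hence
$$t\ge\theta\nu/2\qquad\text{and}\qquad t^2/m\ge c\lambda^{1/4}/20 .$$

For large $\lambda$, we conclude that $t\ge\theta\nu/2$ and $t^2\ge\lambda_0m$ with probability at least $c^2/32$ over the seed.

A conflict requires heads, an edge of $\tau$ with both ends marked, and the selection of two specific components. So conflicts occur with probability at most $k\varepsilon^2\delta^2=1/\lambda$. By Chernoff's bound, with probability $1-o_k(1)$ every twin class of $X$ has at most $\theta\nu/8$ marked nodes.

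Therefore, with probability at least $c^2/64$, the run is proper, $t^2\ge\lambda_0m$, and no $t/2$ nodes of $L$ are pairwise twins. Lemmas 10 and 13 give $\mu_H\,c^2/64\le\zeta+o(1)$. □

### 5.4 Proof of Theorem 4

It remains to treat a large twin class accompanied by many claws. Here we use antichains, as in Erdős's solution of the Littlewood–Offord problem [7].

**LEMMA 15.** *If $H$ has a twin class $T$ with $|T|\ge\beta k$ and $\kappa(H^\circ)\ge\eta D$, then $\mu^*(H)=O(D^{-1/6})$. The constant depends only on $\beta$ and $\eta$.*

PROOF. Assume $D$ is large. Draw a uniform node $\rho$ of $X$. Then run the procedure of Section 5.2 with $\varepsilon=D^{-2/3}$, selecting all components.

Call $u\in U$ *red* if it is not a twin of $\rho$ in $S\cup\{u\}$. For a set $R$ of red nodes, let $\psi(R)$ be the number of nodes outside the twin class of $\rho$ in $S\cup R$. Adding nodes never turns non-twins into twins, so $\psi$ is strictly increasing. Hence the sets $R$ with $\psi(R)=D$ form an antichain.

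Let $L_{\rm red}$ be the red part of $L$. For $q\ge1$, let $\mathcal E_q$ be the event that the run is proper, $\psi(L_{\rm red})=D$, and $q\le|L_{\rm red}|\le t-q$. Given a proper run and the size of $L_{\rm red}$, this set is uniform among the red sets of that size. By the LYM inequality, the fractions that an antichain occupies in the different sizes sum to at most 1. Lemma 10 and (1) therefore give
$$\Pr[\mathcal E_q]\le q^{-1/2}+o(1).\tag{2}$$

Now condition on a copy $X$ of $H$ and on a node $\rho\in T$. Take $H^\circ\subseteq X$ containing $\rho$ and another node $\rho'\in T$. As in Section 4.2, choose $v\in H^\circ$, equal or adjacent to $\rho$, with $T\subseteq N[v]$. Let $\tau$ be a spanning tree of $H^\circ$ with the rest of $T$ attached to $v$. For each $u\in X\setminus T$, fix a *witness*: a third node adjacent to exactly one of $u$ and $\rho$. It can be taken in $H^\circ$, since $\rho'$ can replace any witness in $T$.

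With probability $1-O(D^{-1/3})$, all of the following hold:

- $\rho$, $\rho'$, and $v$ are unmarked;
- no edge of $\tau$ has both ends marked;
- no node is marked together with its witness;
- at least $\beta\varepsilon k/2$ nodes of $T$ are marked.

By Lemma 11, with probability $\Omega(1)$ we also have $\Omega(D^{1/3})$ nodes that are loose in $H^\circ$. They lie outside $T$. They remain loose in $X$: if one of them has a neighbor in $T$, then it is loose for the component containing $\rho$ and $v$, and $T\subseteq N[v]$. The marked nodes of $T$ are loose for that same component.

In this case the run is proper, by Observation 12. The witnesses of the nodes of $L\setminus T$ lie in $S$, so $L_{\rm red}=L\setminus T$. Since $S\cup L_{\rm red}$ contains $H^\circ$, we have $\psi(L_{\rm red})=D$. Thus $\Pr[\mathcal E_q]=\Omega(\mu_H)$ for some $q=\Omega(D^{1/3})$, and (2) completes the proof. □

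We can now prove Theorem 4. Let $\mu^*(H)\ge\gamma$. We may assume that $k$ is large in terms of $\gamma$. By Lemma 7(a), $\kappa(H)\ge\eta_1k$ for an absolute constant $\eta_1>0$. By Lemma 14, applied with $\gamma/2$, there is a twin class $T$ with $|T|\ge\beta k$, where $\beta$ depends only on $\gamma$.

Let $\eta_2$ be the constant of Lemma 7(b) for this $\beta$. If $\kappa(H^\circ)\le\eta_2D$, that lemma bounds $D$ in terms of $\gamma$. Otherwise Lemma 15 does. □

### 5.5 Proof of Theorem 3

We may assume $\mu^*(H)\ge1/e$. By Theorem 4, $H$ has a twin class $T$ with $D=k-|T|$ at most an absolute constant. Let $k$ be large.

Divide $H$ into *layers* according to the distance from a node of $T$. Up to isomorphism, the result does not depend on which node is used. Let $h$ be the index of the last layer. The rest of $T$ lies in layer $i$, where $i=1$ if $T$ is a clique and $i=2$ otherwise.

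Each procedure below starts by drawing a uniform node $\rho$ of $X$, and measures layers from $\rho$. The event $\mathcal H$ that $X\cong H$ and $\rho\in T$ has probability $\mu_H(1-D/k)$. So it suffices to show that $\Pr[\mathcal H]\le1/e+o_k(1)+o(1)$.

*Case 1: $h=i$, and layer $i$ contains a node outside $T$.* Reveal the layers below $i$ by breadth-first search. Leave the unqueried neighbors of layer $i-1$ unqueried, and query everything else. On $\mathcal H$ the run is proper, $L$ is layer $i$, and $t\ge k-D-1$.

If layer $i$ of $H$ is neither complete nor edgeless, Lemma 10 and (IND) give the bound. Otherwise $i=2$, since $i=1$ would make $H$ a clique, and the layer is edgeless. A node of this layer is then in $T$ exactly when it is adjacent to all of layer 1. Color red the nodes of $U$ that are not adjacent to all of layer 1. On $\mathcal H$, the number of red nodes in $L$ takes a prescribed value between 1 and $D$, so (1) gives the bound.

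*Case 2: $h=i$, and layer $i$ is contained in $T$.* Since $H$ is not a clique, $i=2$. Since $H$ is not a star, layer 1 has $D\ge2$ nodes. Draw a neighbor $v$ of $\rho$ in $X$, and then query all nodes outside $N[\{\rho,v\}]$. On $\mathcal H$ the run is proper, $S=\{\rho,v\}$, and $L$ contains exactly $D-1\ge1$ neighbors of $\rho$. Again (1) gives the bound.

*Case 3: $h>i$.* Mark nodes with probability $k^{-1/2}$. Reveal the layers below $i$, and let $U_1$ be the set of marked unqueried neighbors of layer $i-1$. Continue the breadth-first search in $G-U_1$ until layer $h-1$ of $X\setminus U_1$ is revealed. Let $U_2$ be the set of unqueried neighbors of that layer outside $U_1$. Query everything outside $U_1\cup U_2$.

Given $\mathcal H$, with probability $1-o_k(1)$ we have $X\cap U_1\subseteq T$ and $|X\cap U_1|\ge\sqrt k/2$. Deleting twins of $\rho$ does not change distances from $\rho$. So in this event the run is proper, $t\ge\sqrt k/2$, and $L\cap U_2$ is the last layer of $X$. Its size takes a prescribed value between 1 and $D$. Coloring $U_2$ red and applying (1) gives the bound. □

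## 6. RELATED WORK

Inducibility was introduced by Pippenger and Golumbic [14]. The bound (IND) was conjectured by Alon, Hefetz, Krivelevich, and Tyomkyn [1], and proved through the work of Kwan, Sudakov, and Tran [11], Fox and Sauermann [9], and Martinsson, Mousset, Noever, and Trujić [12]. Ueltzen [16] showed that inducibility is bounded away from zero exactly when all but boundedly many nodes are twins. Ugander, Backstrom, and Kleinberg [17] used the same normalization to separate the combinatorial constraints on subgraph frequencies from the social ones.

For connected $H$ we have $\mathrm{ind}(H)\le\mu^*(H)$. Inducibility and twin classes are invariant under complementation, so Theorem 4 implies Ueltzen's characterization, and its proof does not use it. Theorem 3 uses (IND) in one case. The two settings have different extremal graphs. By [16], only the star, the graph with one edge, and their complements have inducibility tending to $1/e$. So the peak frequency of $K^+_{k-2}$ exceeds its inducibility by a constant for large $k$.

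Bubeck and Linial [4] studied graphlet frequencies when the host is a tree. Chan, Král', Mohar, and Wood [5] proved, by moving a few edges of a subtree, that in large trees every shape other than the path and the star has frequency at most $1-\varepsilon$ for an absolute $\varepsilon>0$. Richness and its equivalence with the degree-moment condition appear, for trees, in the work of Czabarka, Székely, and Wagner [6]. They show that stars have frequency tending to 1 in every rich sequence of trees. Thus the hosts relevant to [5] have linearly many graphlets, and are complementary to ours.

## 7. CONCLUSIONS

We determined which large graphlets can be frequent in graphs with superlinearly many graphlets, and found the largest frequency that a graphlet other than the star and the clique can reach. In particular, a frequent tree must have one node carrying all but boundedly many of the others as leaves. This agrees with the shapes reported in [3], although our bounds are asymptotic in $k$ and do not by themselves explain measurements at $k\le7$.

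Two questions remain. The first is the best constant in Corollary 6, which is at least $2/3$. The second is whether Theorem 4 holds for all large connected hosts, rich or not, with paths as the only exception.
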